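\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Aad}{\mathfrak{A}_{ad}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\dv}{div}

\title[A Sharp Threshold for the Optimality System]
{Optimal $L^2$-Control in Coefficients:\\ the Sharp Threshold for the Optimality System\\ in Planar $C^1$ Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the optimal control problem (OCP) of Horsin and Kogut, whose control is the matrix of a linear elliptic equation. The symmetric part of this matrix is bounded and has ellipticity constant $\alpha$, while the skew-symmetric part is dominated by a given unbounded function $a^\ast$. We assume that $e^{\gamma a^\ast}$ is integrable, so that the state and adjoint equations are uniquely solvable, and that the right-hand side lies in $W^{-1,q}$ with $2<q<\infty$. We prove that, in a bounded planar $C^1$ domain, the first-order optimality system is valid for all such problems if and only if $\alpha\gamma>2$. The positive part rests on the inclusion $(a^\ast)^s|\nabla y|^2\in L^1$ for $0<s<\alpha\gamma/2$, which can fail at the endpoint. For $\alpha\gamma\le 2$ we construct, in every dimension $N\ge2$, a problem whose only optimal pair has no Lagrange multipliers, normal or abnormal, although all integrals in the system converge absolutely. In Lipschitz domains of any dimension the positive results hold with a finite constant in place of $2$.
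\end{abstract}

\maketitle

The subject of this paper is the validity of the Lagrange principle for the OCP
\begin{equation}\label{0.1}
\left\{
\begin{array}{c}
\displaystyle\text{Minimize } I(A,y)=\|y-y_d\|^2_{L^2(\Omega)}+\int_\Omega \nabla y\cdot A^{sym}\nabla y\,dx\\[1ex]
\text{over all pairs such that}\\[.5ex]
-\dv(A\nabla y)=f\ \text{ in }\Omega,\qquad y\in H^1_0(\Omega),\qquad A=A^{sym}+A^{skew}\in\Aad,
\end{array}
\right.
\end{equation}
which was introduced by Horsin and Kogut \cite{HK}. Admissible controls satisfy $\alpha\,\Id\le A^{sym}\le\beta\,\Id$, and their skew-symmetric parts are dominated, entry by entry, by a fixed square-integrable matrix $A^\ast$. We write $a^\ast$ for the size of $A^\ast$; in the plane, $a^\ast=|a^\ast_{12}|$.

An optimality system for \eqref{0.1}, with a multiplier $\lambda\ge0$ and an adjoint state $\psi$, is derived in \cite[Section~4]{HK} under four hypotheses (H1)--(H4). The first two imply that the optimal state belongs to the domain $D(A)$ of the skew-symmetric form of every admissible $A$. The other two ask for convergence of perturbed states, and for higher integrability and compactness of quasi-adjoint states. A derivation through perforated domains is given in \cite{HK,HKW}. The hypotheses concern unknown functions, and \cite{HK} gives no condition on an unbounded $A^\ast$ that guarantees them. We ask how far they can be removed.

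The obvious obstacle is non-uniqueness of the state. Zhikov \cite{Zh} showed that it does occur, and that it is excluded if $\|A^{skew}\|_{L^p}=o(p)$ as $p\to\infty$. The same condition is used in \cite{HK} to obtain $\lambda=1$. Surnachev \cite{Su} extended the uniqueness theorem to exponentially integrable matrices. Thus, if
\begin{equation}\label{0.2}
\int_\Omega e^{\gamma a^\ast}\,dx<\infty
\end{equation}
for some $\gamma>0$, then all state and adjoint equations are well posed and the energy equality holds. One might expect the optimality system to follow. We show that it does not: the value of $\gamma$, which is irrelevant for uniqueness, decides the question.

Let $\Omega\subset\R^2$ be a bounded $C^1$ domain, and fix $\alpha,\gamma>0$ and $2<q<\infty$. Consider all problems \eqref{0.1} that satisfy \eqref{0.2} and have $f\in W^{-1,q}(\Omega)$. Our main result (Corollary~\ref{Cor main}) consists of three equivalences for their optimal pairs $(A_0,y_0)$:
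\begin{itemize}
\item the optimality system always holds if and only if $\alpha\gamma>2$;
\item $y_0$ always belongs to $D(A)$ for every admissible $A$ if and only if $\alpha\gamma>4$;
\item for $s>0$, $(a^\ast)^s|\nabla y_0|^2$ is always integrable if and only if $\alpha\gamma>2s$.
\end{itemize}
The ``only if'' parts are proved in all bounded Lipschitz domains and all dimensions $N\ge 2$. In that generality the ``if'' parts are proved with thresholds $\kappa_\Omega$, $2\kappa_\Omega$, $s\kappa_\Omega$, where $\kappa_\Omega$ is a finite constant that we do not claim to be optimal.

Section~\ref{Sec 3} contains the gradient estimate. For bounded non-symmetric matrices in the plane, the sharp integrability of the gradient goes back to Astala's theorem \cite{As}; see Alessandrini and Nesi \cite{AN} and Nesi, Palombaro and Ponsiglione \cite{NPP}. For exponentially integrable \emph{distortion}, logarithmic gains were obtained by Iwaniec and Sbordone \cite{IS}, and the sharp planar gain by Astala, Gill, Rohde and Saksman \cite{AGRS}. These results do not cover \eqref{0.2}, because the map formed by $y$ and its stream function has distortion of order $1+|A^{skew}|^2$. As in \cite{AGRS}, our sharp constant comes from spectral bounds for Beltrami operators \cite{AIS}. We apply them to an orthogonal operator $V$ that fixes the gradient and changes the flux by a term which does not involve $A^{skew}$, and we commute a high power of $V$ with a slowly varying weight. In Section~\ref{Sec 4} we deduce the optimality system, without (H1)--(H4).

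Section~\ref{Sec 5} contains the counterexample. It is a staircase laminate, a device due to Faraco \cite{Fa} (see also \cite{AFS,NPP}). Here the contrast grows from one step to the next, and a single geometry carries both the state and the adjoint state. Along a segment of controls $A_\theta$ the states satisfy $\|y_\theta-y_0\|^2_{H^1_0}\ge c\,\theta^{\alpha\gamma/2}$. A formal derivation of the optimality system discards this term as quadratic. For $\alpha\gamma\le2$ it is large enough to make $A_0$ optimal while the formal derivative of the cost is negative.

\section{Notation and Preliminaries}\label{Sec 1}

Throughout, $\Omega\subset\R^N$, $N\ge2$, is a bounded Lipschitz domain. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the measure of a set. We write $\|\cdot\|_p$ for the $L^p$-norm, $\chi_E$ for the characteristic function of $E$, and
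\[
(y,z)=\int_\Omega\nabla y\cdot\nabla z\,dx,\qquad \|y\|=(y,y)^{1/2},\qquad y,z\in H^1_0(\Omega).
\]
The space $W^{-1,q}(\Omega)$ consists of the distributions $\dv F$ with $F\in L^q(\Omega;\R^N)$ and carries the quotient norm. The duality between $H^{-1}(\Omega)$ and $H^1_0(\Omega)$ is written $\langle\cdot,\cdot\rangle$.

\medskip\noindent
\textit{Skew-symmetric forms.}
Let $A$ be a matrix with entries in $L^2(\Omega)$. As in \cite{Zh,HK}, $D(A)$ is the space of those $y\in H^1_0(\Omega)$ for which the functional
\[
[y,\varphi]_A=\int_\Omega\nabla\varphi\cdot A^{skew}\nabla y\,dx,\qquad\varphi\in C_0^\infty(\Omega),
\]
is bounded with respect to $\|\varphi\|$. For such $y$ it is extended by continuity to all $\varphi\in H^1_0(\Omega)$.

\begin{proposition}[{\cite[Theorem 4.1 and its proof]{Su}}]\label{Prop Su}
If $e^{\gamma|A^{skew}|}\in L^1(\Omega)$ for some $\gamma>0$, then $[y,y]_A=0$ for all $y\in D(A)$. Equivalently, $[y,z]_A=-[z,y]_A$ for all $y,z\in D(A)$.
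\end{proposition}

\noindent
\textit{Products of two reflections.}
Let $R$ be the orthogonal operator on $L^2(\R^N;\R^N)$ that fixes gradients and changes the sign of divergence-free fields. It is bounded on $L^p$ for $1<p<\infty$. For a measurable field $\omega$ of unit vectors, put
\[
M_\omega g=2(g\cdot\omega)\,\omega-g,\qquad V_\omega=M_\omega R.
\]
Then $V_\omega$ is orthogonal and $V_\omega^{-n}=M_\omega V_\omega^nM_\omega$. We define
\begin{equation}\label{1.1}
\kappa_2=2,\qquad \kappa_N=\inf_{0<\e<1}\frac1\e\log\|R\|_{L^{2/(1-\e)}\to L^{2/(1-\e)}}\quad(N\ge3).
\end{equation}

\begin{lemma}\label{Lemma powers}
For every $\kappa>\kappa_N$ there are $\e\in(0,1)$ and $C_0\ge1$ such that, with $p=2/(1-\e)$,
\[
\|V_\omega^n\|_{L^p\to L^p}\le C_0e^{\kappa\e|n|}\quad\text{for all $\omega$ and all }n\in\mathbb Z.
\]
\end{lemma}

\begin{proof}
It suffices to treat $n\ge0$. For $N\ge3$ the claim follows from \eqref{1.1}. For $N=2$, identify $\R^2$ with $\mathbb C$ and let $S$ be the Beurling transform, so that $S\bar\partial=\partial$. Then $Rg=\overline{Sg}$ and $M_\omega g=\omega^2\bar g$, whence $V_\omega=\omega^2S$.

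We use the following theorem \cite{AIS} (see also \cite[Chapter~14]{AIM}): if $p\ge2$ and $\|\mu\|_\infty\le k<1/(p-1)$, then $1-\mu S$ is invertible on $L^p(\mathbb C)$, and the norm of the inverse is at most $C(k,p)$. Choose $\e$ so small that $p-1=(1+\e)/(1-\e)<e^{\kappa\e}$, and let $k=e^{-\kappa\e}$. Cauchy's estimate for $z\mapsto(1-z\omega^2S)^{-1}$ on the disc $|z|\le k$ gives the claim.
\end{proof}

\noindent
\textit{Construction of weights.}
The next lemma is a known change-of-density argument \cite{JJ}, \cite[Chapter~VI]{GR}. We recall the proof.

\begin{lemma}\label{Lemma weight}
Let $0<\e<1$ and $p=2/(1-\e)$. Let $W_1,\dots,W_4$ be linear operators of norm at most $1$ on $L^p(\R^N;\R^N)$, and let $0\le w_0\in L^{1/\e}(\R^N)$. Then there is $w\ge w_0$ such that $\|w\|_{1/\e}\le2\|w_0\|_{1/\e}$ and
\[
\int|W_ig|^2w\,dx\le K\int|g|^2w\,dx,\qquad g\in L^p,\quad i=1,\dots,4,
\]
where $K\ge1$ depends only on $p$ and $N$.
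\end{lemma}

\begin{proof}
The exponents $p/2$ and $1/\e$ are conjugate. By the H\"older and Marcinkiewicz--Zygmund inequalities, every finite family $\{g_j\}\subset L^p$ satisfies
\[
\sum_{i,j}\int|W_ig_j|^2w_0\,dx\le \frac K2\,\|w_0\|_{1/\e}\,\Big\|\sum_j|g_j|^2\Big\|_{p/2}.
\]
The functions $\sum_j|g_j|^2$ for which the left side equals $K/2$ form a convex set that misses the open ball of radius $\|w_0\|_{1/\e}^{-1}$ in $L^{p/2}$. Separating these sets and taking the absolute value of the separating function, we obtain $w_1\ge0$ with
\[
\|w_1\|_{1/\e}\le\|w_0\|_{1/\e},\qquad \sum_i\int|W_ig|^2w_0\,dx\le\frac K2\int|g|^2w_1\,dx.
\]
(If the convex set is empty, take $w_1=0$.) Iterate this step and put $w=\sum_{m\ge0}2^{-m}w_m$.
\end{proof}

\section{Setting of the Optimal Control Problem}\label{Sec 2}

We keep the class of controls of \cite{HK}. The data are constants $0<\alpha\le\beta$ and $c>0$, a skew-symmetric matrix $A^\ast=[a^\ast_{ij}]$ with entries in $L^2(\Omega)$, and a set $Q\ni0$ of skew-symmetric matrices that is convex and compact in $L^2$. A matrix $A$ belongs to $\Aad$ if
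\begin{itemize}
\item $\alpha\,\Id\le A^{sym}\le\beta\,\Id$ a.e., and each entry of $A^{sym}$ has total variation at most $c$;
\item $A^{skew}\in Q$, and $|a^{skew}_{ij}|\le|a^\ast_{ij}|$ a.e.\ for all $i,j$.
\end{itemize}
This set is convex. The state equation is understood in the sense of distributions, and $y_d\in L^2(\Omega)$. We put
\[
a^\ast=\Big(\sum_{i<j}|a^\ast_{ij}|^2\Big)^{1/2}
\]
and assume \eqref{0.2} from now on. Then $\Aad$ is contained in the class
\[
\BB=\big\{A:\ \alpha\,\Id\le A^{sym}\le\beta\,\Id,\ \ |A^{skew}|\le a^\ast\ \text{ a.e. in }\Omega\big\}.
\]
Together with $A$, this class contains the transpose $A^t$ and the bounded truncations $A^{[k]}=A^{sym}+\chi_{\{a^\ast\le k\}}A^{skew}$.

\begin{proposition}\label{Prop wp}
For $A\in\BB$ and $g\in H^{-1}(\Omega)$, the equation $-\dv(A\nabla y)=g$ has exactly one solution $y=y(A,g)\in H^1_0(\Omega)$. It belongs to $D(A)$, and
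\begin{equation}\label{2.1}
\int_\Omega\nabla y\cdot A^{sym}\nabla y\,dx=\langle g,y\rangle.
\end{equation}
If $A_k\in\BB$ and $A_k\to A$ in $L^2$, then $y(A_k,g)\rightharpoonup y(A,g)$ in $H^1_0(\Omega)$. For $A_k=A^{[k]}$ the convergence is strong.
\end{proposition}

\begin{proof}
The equation shows that any solution lies in $D(A)$. Hence Proposition~\ref{Prop Su} gives \eqref{2.1}, and with it uniqueness and the bound $\alpha\|y\|\le\|g\|_{H^{-1}}$. If $A_k\to A$ in $L^2$, every weak cluster point of solutions for $A_k$ is a solution for $A$. This proves the weak convergence. It also proves existence, since the Lax--Milgram lemma applies to $A^{[k]}$. Truncation does not change $A^{sym}$, so in that case \eqref{2.1} gives convergence of the energy norms.
\end{proof}

In particular admissible pairs exist, and therefore so do optimal pairs \cite[Section~2]{HK}.

\begin{definition}\label{Def OS}
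An optimal pair $(A_0,y_0)$ \emph{satisfies the optimality system} if there is a non-zero pair $(\lambda,\psi)\in[0,\infty)\times H^1_0(\Omega)$ such that
\begin{equation}\label{2.2}
\int_\Omega\nabla\varphi\cdot A_0^t\nabla\psi\,dx=-2\lambda\int_\Omega\big((y_0-y_d)\varphi+\nabla\varphi\cdot A_0^{sym}\nabla y_0\big)\,dx
\end{equation}
for all $\varphi\in C_0^\infty(\Omega)$, and
\begin{equation}\label{2.3}
\int_\Omega(\lambda\nabla y_0+\nabla\psi)\cdot(A-A_0)^{sym}\nabla y_0\,dx+\int_\Omega\nabla\psi\cdot(A-A_0)^{skew}\nabla y_0\,dx\ge0
\end{equation}
for all $A\in\Aad$, the integrals being absolutely convergent.
\end{definition}

This is the system of \cite[Section~4]{HK}, except that the last integral is written there as $[y_0,\psi]_A-[y_0,\psi]_{A_0}$, which presupposes $y_0\in D(A)$. Theorems~\ref{Th OS} and~\ref{Th example} address both forms.

\section{On the Higher Integrability of the States}\label{Sec 3}

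Weighted bounds for an operator control its commutator with the logarithm of the weight. This principle goes back to \cite{CRW}. We need a version with a precise leading constant.

\begin{lemma}\label{Lemma comm}
Let $\e,s>0$, let $T\ge1$ be an integer, and let $t:\R^N\to\{T,T+1,\dots\}$ be measurable. Let $W$ be an orthogonal operator on $L^2(\R^N;\R^N)$ such that $W$ and $W^{-1}$ have norm at most $M$ on $L^2(e^{\e t}dx)$. If $t^mg,t^mh\in L^2$ for every $m$, then
\begin{multline*}
\Big|\int Wg\cdot t^sh\,dx-\int W(t^sg)\cdot h\,dx\Big|\\
\le\Big(\frac{2s}{\e}\log M+\frac{C(\e,s)M}{T}\Big)\,\|t^{s/2-1}g\|_2\,\|t^{s/2}h\|_2.
\end{multline*}
\end{lemma}

\begin{proof}
Consider the blocks $W_{ij}=\chi_{\{t=i\}}W\chi_{\{t=j\}}$. Using the hypothesis on $W$ when $i\ge j$, and on its adjoint $W^{-1}$ when $i<j$, we get
\begin{equation}\label{3.1}
\|W_{ij}\|_{L^2\to L^2}\le Me^{-\e|i-j|/2}.
\end{equation}
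By Schur's test, the operator $\Gamma$ with blocks $(i-j)W_{ij}$ is bounded on $L^2$.

Let $v\in L^2$ be supported on a set where $t$ is bounded. Interpolation with change of measure \cite{SW} gives, for $0\le\vartheta\le1$,
\[
M^{-2\vartheta}\int e^{\vartheta\e t}|v|^2dx\le\int e^{\vartheta\e t}|Wv|^2dx\le M^{2\vartheta}\int e^{\vartheta\e t}|v|^2dx.
\]
All three terms agree at $\vartheta=0$. Comparing their right derivatives there, we find
\[
\Big|\int t|Wv|^2dx-\int t|v|^2dx\Big|\le\frac2\e\log M\,\|v\|_2^2.
\]
On the dense set of such $v$, the operator $W^{-1}\Gamma$ equals $W^{-1}tW-t$. It is therefore symmetric, and the last inequality bounds its quadratic form. Thus
\begin{equation}\label{3.2}
\|\Gamma\|_{L^2\to L^2}\le\frac2\e\log M.
\end{equation}

Let $\phi(x)=x^{s/2}-x^{-s/2}$, so that $\phi(1)=0$ and $\phi'(1)=s$. For $i,j\ge T$, both $i/j$ and $j/i$ are at most $1+|i-j|$. Taylor's formula gives
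\begin{gather*}
i^s-j^s=i^{s/2}j^{s/2-1}\,j\phi(i/j)=i^{s/2}j^{s/2-1}\big(s(i-j)+\rho_{ij}\big),\\
|\rho_{ij}|\le C(s)\,T^{-1}(1+|i-j|)^{s/2+4}.
\end{gather*}
The quantity to be estimated is $\sum_{i,j}(i^s-j^s)\int W_{ij}g\cdot h\,dx$. We bound the contribution of $s(i-j)$ by \eqref{3.2}, and that of $\rho_{ij}$ by \eqref{3.1} and Schur's test.
\end{proof}

\begin{proposition}\label{Prop local}
Let $B'\Subset B$ be balls, $2<q<\infty$, $s>0$ and $\kappa_Ns<\alpha\gamma$. Let $A$ be a bounded matrix on $B$ with $\alpha\,\Id\le A^{sym}\le\beta\,\Id$ and $|A^{skew}|\le a^\ast$, where $e^{\gamma a^\ast}\in L^1(B)$. If $u\in H^1(B)$, $F\in L^q(B;\R^N)$ and $\dv(A\nabla u+F)=0$ in $B$, then
\[
\int_{B'}(1+a^\ast)^s|\nabla u|^2dx\le C\big(\|u\|_{H^1(B)}+\|F\|_q\big)^2.
\]
The constant depends only on $B,B',\alpha,\beta,\gamma,s,q$ and $\int_Be^{\gamma a^\ast}dx$.
\end{proposition}

\begin{proof}
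Step~1. We pass to the whole space. Let $\chi\in C_0^\infty(B)$ be equal to $1$ on $B'$, and put $\sigma_0=A\nabla u+F$. The function $\nabla\chi\cdot\sigma_0$ has zero mean. Since $a^\ast$ is integrable to every power, its $L^r$-norm is at most $C_r(\|u\|_{H^1(B)}+\|F\|_q)$ for each $r<2$. Take $q_1\in(2,q]$ close to $2$. The Sobolev--Poincar\'e inequality and the Hahn--Banach theorem provide $H\in L^{q_1}(B;\R^N)$, obeying the same kind of bound, such that
\[
\int_B(\nabla\chi\cdot\sigma_0)\,\varphi\,dx=\int_BH\cdot\nabla\varphi\,dx\quad\text{for all }\varphi\in C^\infty(\R^N).
\]
Extend by zero the fields
\[
E=\nabla(\chi u),\qquad\sigma=\chi\sigma_0+H,\qquad G=\chi F-uA\nabla\chi+H.
\]
Using Sobolev's embedding for $u$, and decreasing $q_1>2$ if necessary, we have
\begin{equation}\label{3.3}
\dv\sigma=0\ \text{ in }\R^N,\qquad\sigma=AE+G,\qquad\|G\|_{q_1}\le C\big(\|u\|_{H^1(B)}+\|F\|_q\big).
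\end{equation}
As $A$ is bounded, Meyers' theorem \cite{Me} shows that $E,\sigma\in L^{2+\delta}$ for some $\delta>0$. This fact is used only to know that the integrals below are finite.

Choose a measurable unit field $\omega$ with $E=|E|\omega$, and let $V=V_\omega$. Since $RE=E$ and $R\sigma=-\sigma$,
\begin{equation}\label{3.4}
VE=E,\qquad V\sigma=\sigma+Y,\qquad\text{where }\ Y=-2(\sigma\cdot\omega)\,\omega.
\end{equation}
The skew-symmetric part of $A$ does not contribute to $\sigma\cdot\omega$. Therefore
\begin{equation}\label{3.5}
|Y|\le2\beta|E|+2|G|,\qquad -Y\cdot E\ge2\alpha|E|^2-2|G||E|.
\end{equation}

Step~2. We construct the weight. Fix $\kappa>\kappa_N$ with $\kappa s<\alpha\gamma$. Take $\e,C_0$ from Lemma~\ref{Lemma powers} and $K$ from Lemma~\ref{Lemma weight}, and set $C_1=C_0\sqrt{eK}$. Fix $n$ so large that
\begin{equation}\label{3.6}
\kappa's<\alpha\gamma,\qquad\text{where }\ \kappa'=\kappa+\frac{\log C_1}{\e n}.
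\end{equation}
Apply Lemma~\ref{Lemma weight} to $w_0=e^{\e\gamma a^\ast}\chi_B$ and to the operators $C_0^{-1}e^{-\kappa\e|k|}V^k$ with $k=\pm1,\pm n$. For an integer $T\ge\max(1,\gamma\beta)$, to be chosen later, define
\[
t=T+\big\lceil\e^{-1}\log(1+w)\big\rceil.
\]
Then $1+w\le e^{\e(t-T)}\le e(1+w)$. Since $V$ is orthogonal and $L^2\cap L^p$ is dense in $L^2((1+w)dx)$, the norm of $V^k$ on $L^2(e^{\e t}dx)$ is at most $C_1e^{\kappa\e|k|}$ for $k=\pm1,\pm n$. For $k=\pm n$ this bound equals $e^{\kappa'\e n}$. For $|k|<n$ the norm is at most $(C_1e^{\kappa\e})^n$. Moreover,
\begin{equation}\label{3.7}
t\ge\gamma(\beta+a^\ast)\ \text{ in }B,\qquad\int_Be^{t-T}dx\le C\int_Be^{\gamma a^\ast}dx.
\end{equation}
In particular, $t^mE$, $t^m\sigma$ and $t^mY$ belong to $L^2$ for every $m$.

Step~3. Put $X=\|t^{s/2}E\|_2$ and $Z=\|t^{s/2}G\|_2$. By \eqref{3.3}, \eqref{3.5} and \eqref{3.7},
\[
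\|t^{s/2-1}\sigma\|_2\le\gamma^{-1}X+Z,\qquad\|t^{s/2-1}Y\|_2\le2\beta T^{-1}X+2Z.
\]
Because $V^{-k}E=E$, we have $\int V^k(t^sg)\cdot E\,dx=\int g\cdot t^sE\,dx$. Hence Lemma~\ref{Lemma comm}, with $W=V^k$ and $h=E$, yields
\begin{align*}
\Big|\int(V^n\sigma-\sigma)\cdot t^sE\,dx\Big|&\le\big(2s\kappa'n+CT^{-1}\big)\big(\gamma^{-1}X+Z\big)X,\\
\Big|\int(V^kY-Y)\cdot t^sE\,dx\Big|&\le C\big(T^{-1}X+Z\big)X,\qquad0<k<n.
\end{align*}
Here $C$ depends on $n$ but not on $T$. By \eqref{3.4},
\[
nY=(V^n\sigma-\sigma)-\sum_{k=1}^{n-1}(V^kY-Y).
\]
Multiply this identity by $-t^sE/(2n)$, integrate, and use \eqref{3.5}. We obtain
\[
\alpha X^2\le\Big(\frac{\kappa's}{\gamma}+\frac CT\Big)X^2+CXZ.
\]
By \eqref{3.6}, a sufficiently large $T$ gives $X\le CZ$. Finally, $Z\le C\|G\|_{q_1}$ by H\"older's inequality and \eqref{3.7}, while $1+a^\ast\le Ct$ and $E=\nabla u$ in $B'$.
\end{proof}

Let $L_\Omega$ be the infimum of the numbers $L$ such that, near each of its boundary points, $\Omega$ is the epigraph of an $L$-Lipschitz function in suitable orthogonal coordinates. We set
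\[
\kappa_\Omega=(1+L_\Omega)^4\kappa_N.
\]
For a $C^1$ domain $L_\Omega=0$. In particular, \emph{$\kappa_\Omega=2$ for planar $C^1$ domains}.

\begin{theorem}\label{Th reg}
Assume \eqref{0.2}. Let $2<q<\infty$, $s>0$ and $\kappa_\Omega s<\alpha\gamma$. Then there is a constant $C$ such that, for all $A\in\BB$ and $g\in W^{-1,q}(\Omega)$, the function $y=y(A,g)$ satisfies
\begin{equation}\label{3.8}
\int_\Omega(1+a^\ast)^s|\nabla y|^2dx\le C\|g\|^2_{W^{-1,q}(\Omega)}.
\end{equation}
Moreover, $|\nabla y|^2\log^s(2+|\nabla y|)\in L^1(\Omega)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{Prop wp} and Fatou's lemma, it suffices to prove \eqref{3.8} for bounded $A\in\BB$. Write $g=\dv F$. Then $\|y\|_{H^1(\Omega)}\le C\|F\|_q$, and Proposition~\ref{Prop local} gives the estimate near every interior point.

Fix $L>L_\Omega$ with $(1+L)^4\kappa_Ns<\alpha\gamma$. Near a boundary point, $\Omega=\{x_N>h(x')\}$ with an $L$-Lipschitz function $h$. The map $\Psi(x)=(x',x_N-h(x'))$ preserves volume, and $|(D\Psi)^{\pm1}|\le1+L$. It transforms the equation into one on a half-ball, with the matrix $D\Psi\,A\,(D\Psi)^t$. The symmetric part of this matrix is bounded and is at least $\alpha(1+L)^{-2}\,\Id$. Its skew-symmetric part has norm at most $(1+L)^2a^\ast$.

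Odd reflection of the solution gives an equation in the whole ball. The matrix is extended by conjugation with the reflection, so these bounds persist. Proposition~\ref{Prop local} now applies with $\alpha(1+L)^{-2}$ and $\gamma(1+L)^{-2}$ in place of $\alpha$ and $\gamma$. A finite covering of $\overline\Omega$ proves \eqref{3.8}.

For the last assertion, apply \eqref{3.8} with the majorant $\max\{a^\ast,\gamma^{-1}\log(2+|\nabla y|)\}$, which also satisfies \eqref{0.2}.
\end{proof}

\begin{remark}
The restriction $q>2$ is needed in Theorem~\ref{Th reg} whenever $a^\ast$ is unbounded, since every element of $H^1_0(\Omega)$ equals $y(\alpha\,\Id,g)$ for some $g\in H^{-1}(\Omega)$.
\end{remark}

\section{Optimality Conditions}\label{Sec 4}

In this section $\alpha\gamma>\kappa_\Omega$ and $2<q<\infty$. We fix $s>1$ for which \eqref{3.8} holds. If $y_i=y(A_i,g_i)$ with $A_i\in\BB$, $i=1,2$, then the Cauchy--Schwarz inequality gives, for $m\ge0$,
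\begin{equation}\label{4.1}
\int_{\{a^\ast\ge m\}}(1+a^\ast)|\nabla y_1||\nabla y_2|\,dx\le C(1+m)^{1-s}\|g_1\|_{W^{-1,q}}\|g_2\|_{W^{-1,q}}.
\end{equation}

\begin{lemma}\label{Lemma dual}
For all $A_0,A\in\BB$ and $f,g\in W^{-1,q}(\Omega)$,
\[
\langle g,y(A,f)-y(A_0,f)\rangle=-\int_\Omega\nabla y(A_0^t,g)\cdot(A-A_0)\nabla y(A,f)\,dx.
\]
\end{lemma}

\begin{proof}
For bounded matrices, test the equation for $y(A_0^t,g)$ with the difference of the states, and the two state equations with $y(A_0^t,g)$. In general, apply this to $A_0^{[k]}$ and $A^{[k]}$. All solutions converge strongly by Proposition~\ref{Prop wp}, so the integrals over $\{a^\ast<m\}$ converge. By \eqref{4.1}, the remaining parts tend to zero as $m\to\infty$, uniformly in $k$.
\end{proof}

\begin{theorem}\label{Th OS}
Assume \eqref{0.2}, and let $f\in W^{-1,q}(\Omega)$ with $q>2$ and $y_d\in L^2(\Omega)$.
\begin{enumerate}
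\item[(i)] If $\alpha\gamma>\kappa_\Omega$, then every optimal pair $(A_0,y_0)$ of \eqref{0.1} satisfies the optimality system with $\lambda=1$.
\item[(ii)] If $\alpha\gamma>2\kappa_\Omega$, then in addition $y_0\in D(A)$ for every $A\in\Aad$, and the last integral in \eqref{2.3} equals $[y_0,\psi]_A-[y_0,\psi]_{A_0}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Decreasing $q$, we may assume that $L^2(\Omega)$ embeds in $W^{-1,q}(\Omega)$. Put
\[
g=f+2(y_0-y_d),\qquad p=y(A_0^t,g),\qquad\psi=-y_0-p.
\]
Since $A_0^t=2A_0^{sym}-A_0$, the function $\psi$ satisfies \eqref{2.2} with $\lambda=1$.

Let $A\in\Aad$, $A_\theta=A_0+\theta(A-A_0)$ and $y_\theta=y(A_\theta,f)$ for $0<\theta\le1$. By optimality and \eqref{2.1},
\[
0\le I(A_\theta,y_\theta)-I(A_0,y_0)=\langle g,y_\theta-y_0\rangle+\|y_\theta-y_0\|_2^2.
\]
Lemma~\ref{Lemma dual} and \eqref{4.1}, applied with an arbitrary element of $L^2(\Omega)$ in place of $g$, show that $\|y_\theta-y_0\|_2\le C\theta$. Applying the lemma to $g$ itself and dividing by $\theta$, we get
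\[
0\le-\int_\Omega\nabla p\cdot(A-A_0)\nabla y_\theta\,dx+C\theta.
\]
We let $\theta\to0$, using the weak convergence $y_\theta\rightharpoonup y_0$ on $\{a^\ast<m\}$ and \eqref{4.1} on the complement. The result is
\[
\int_\Omega(\nabla y_0+\nabla\psi)\cdot(A-A_0)\nabla y_0\,dx\ge0.
\]
This is \eqref{2.3}, because $\nabla y_0\cdot(A-A_0)^{skew}\nabla y_0=0$ pointwise. Absolute convergence follows from \eqref{4.1}.

If $\alpha\gamma>2\kappa_\Omega$, then \eqref{3.8} holds with $s=2$. Hence $A^{skew}\nabla y_0\in L^2$ for all $A\in\Aad$, which proves (ii).
\end{proof}

\begin{remark}
Suppose that the majorant satisfies Zhikov's condition $\|a^\ast\|_p=o(p)$. Expanding the exponential shows that \eqref{0.2} holds for every $\gamma$. For $f\in W^{-1,q}(\Omega)$, $q>2$, the optimality system of \cite{HK} is then valid with $\lambda=1$ in every bounded Lipschitz domain, with no need for (H1)--(H4).
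\end{remark}

\section{Example of an Optimal Pair without Lagrange Multipliers}\label{Sec 5}

\begin{theorem}\label{Th example}
Let $\Omega\subset\R^N$, $N\ge2$, be a bounded Lipschitz domain, let $\beta=\alpha>0$ and $\gamma>0$, and put $s=\alpha\gamma/2$. There exist a matrix $A^\ast$ satisfying \eqref{0.2}, a triangle $Q\ni0$, and data
\[
f\in\bigcap_{2<q<\infty}W^{-1,q}(\Omega),\qquad y_d\in H^1_0(\Omega),
\]
for which \eqref{0.1} has exactly one optimal pair $(A_0,y_0)$, and the following holds.
\begin{enumerate}
\item[(i)] Neither $(a^\ast)^s|\nabla y_0|^2$ nor $|\nabla y_0|^2\log^s(2+|\nabla y_0|)$ is integrable.
\item[(ii)] If $\alpha\gamma\le4$, then $y_0\notin D(A)$ for some $A\in\Aad$.
\item[(iii)] If $\alpha\gamma\le2$, then $(A_0,y_0)$ does not satisfy the optimality system. More precisely, let $(\lambda,\psi)\ne0$ with $\lambda\ge0$ solve \eqref{2.2}. Then the integrals in \eqref{2.3} converge absolutely for all $A\in\Aad$, and their sum is negative for some $A\in\Aad$.
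\end{enumerate}
\end{theorem}

\begin{proof}
We first take $\alpha=1$ and rescale at the end. Let $\ee_1,\dots,\ee_N$ be the standard basis, and let $J$ be the skew-symmetric matrix with $J\ee_1=\ee_2$, $J\ee_2=-\ee_1$ and $J\ee_i=0$ for $i\ge3$. Let $\mathcal L=\bigcap_{q<\infty}L^q(\Omega)$; this space is closed under products. We write $g\equiv h$ if the components of $g-h$ belong to $\mathcal L$.

\smallskip
Step~1. We choose the numerical parameters. For integers $k\ge k_0$, where $k_0$ is large, put
\[
c_k=\frac{\log k}{s},\qquad d_k=\frac{k-1}{2}\,(c_{k+1}-c_{k-1})\in\Big(0,\frac1s\Big].
\]
Note that $e^{\gamma c_k}=k^2$. Comparing the two sides at $\eta=0$ and at $\eta=1/2$, we see that the equation
\begin{equation}\label{5.1}
\eta\,(c_k+c_{k+1}-\eta)=1+d_k\Big(1+\frac1k-\eta\Big)
\end{equation}
has a root $\eta_k\in(0,1/2)$. It satisfies $\eta_k\asymp1/\log k$, where $\asymp$ means that the ratio lies between two positive constants. Let
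\[
a_k=c_k-\eta_k,\qquad\delta_k=\frac{2}{k+1-\eta_kk}\in(0,1).
\]
Then the following identity holds in $\R^2$:
\begin{equation}\label{5.2}
(k-1)\,(1,c_{k-1})=(1-\delta_k)(k+1)\,(1,c_{k+1})+\delta_kk\,(\eta_k,\,1-\eta_ka_k).
\end{equation}
Indeed, the first component is the definition of $\delta_k$. The second component minus $c_{k+1}$ times the first reads $-2d_k=\delta_kk\big(1-\eta_k(a_k+c_{k+1})\big)$, which is \eqref{5.1}.

\smallskip
Step~2. We construct the laminate. Let $\Pi=\Pi_{k_0}\Subset\Omega$ be a cube with sides parallel to the axes. Suppose that $\Pi_k$ has been defined and is a finite union of disjoint boxes. Let $i=1$ if $k$ is odd, $i=2$ if $k$ is even, and $j=3-i$. Cut each box of $\Pi_k$ into thin slabs of equal width, orthogonal to $\ee_i$; the width is specified below. Cut each slab, in the same direction, into a first part of relative width $\delta_k$ and a second part. The first parts form a set $\Lambda_k$ and the second parts form $\Pi_{k+1}$. Thus $|\Lambda_k|=\delta_k|\Pi_k|$.

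To compute these measures, put $\Phi_k=|\Pi_k|\,k(k-1)(c_k+c_{k-1})$. Add $c_k$ times the first component of \eqref{5.2} to the second, and multiply by $k|\Pi_k|$. This gives $\Phi_k=\Phi_{k+1}+(1+\eta_k^2)k^2|\Lambda_k|$, and so
\[
\frac{\Phi_{k+1}}{\Phi_k}=1-\frac{\delta_kk(1+\eta_k^2)}{(k-1)(c_k+c_{k-1})}=1-\frac{s}{k\log k}+O\Big(\frac1{k\log^2k}\Big).
\]
Hence $\Phi_k\asymp(\log k)^{-s}$, and
\begin{equation}\label{5.3}
k^2|\Pi_k|\asymp\frac1{(\log k)^{1+s}},\qquad k^2|\Lambda_k|\asymp\frac1{k(\log k)^{1+s}}.
\end{equation}
In particular, the sets $\Lambda_k$ cover $\Pi$ up to a null set. Since $|\Lambda_k|^{-1}\le Ck^4$, H\"older's inequality also gives
\begin{equation}\label{5.4}
\int_{\Lambda_k}|r|\,dx\le\|r\|_8|\Lambda_k|^{7/8}\le C(r)\,k^{1/2}|\Lambda_k|\qquad\text{for every }r\in\mathcal L.
\end{equation}

Define functions $a,u_1,u_2,v_1,v_2$ to be zero outside $\Pi$ and, on $\Lambda_k$, by
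\[
a=(-1)^ka_k,\qquad(u_i,v_i)=k\,(\eta_k,\,1-\eta_ka_k),\qquad(u_j,v_j)=k\,(1,c_k).
\]
By \eqref{5.3}, $u_1,u_2\in L^2$ and $v_1,v_2,e^{\gamma|a|}\in L^1$. Checking odd and even $k$ separately, we find
\begin{equation}\label{5.5}
u_2+au_1=v_1,\qquad u_1-au_2=v_2.
\end{equation}

We claim that, if the slabs are thin enough, there are $U_1,U_2\in H^1_0(\Pi)$ and $P_1,P_2\in W^{1,1}_0(\Pi)$, extended by zero, such that
\begin{equation}\label{5.6}
\nabla U_l\equiv u_l\ee_l,\qquad\nabla P_l\equiv v_l\ee_l,\qquad l=1,2.
\end{equation}
Let $u_l^k,v_l^k$ coincide with $u_l,v_l$ outside $\Pi_k$, and put
\[
(u_i^k,v_i^k)=(k-1)\,(1,c_{k-1}),\qquad(u_j^k,v_j^k)=k\,(1,c_k)\qquad\text{on }\Pi_k.
\]
These functions are bounded. By \eqref{5.3}, $u_l^k\to u_l$ in $L^2$ and $v_l^k\to v_l$ in $L^1$. In the passage from $k$ to $k+1$, only the pair with index $i$ changes, and only on $\Pi_k$. By \eqref{5.2}, on each box of $\Pi_k$ each of the two increments is a periodic function of $x_i$ with zero mean.

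Such an increment equals $\phi'(x_i)$, where $\|\phi'\|_\infty$ does not depend on the width of the slabs and $\|\phi\|_\infty$ tends to zero with that width. For a smooth cut-off function $\chi$ supported in the box,
\[
\nabla(\chi\phi)-\phi'\ee_i=(\chi-1)\phi'\ee_i+\phi\nabla\chi.
\]
Choosing first the cut-off functions and then the widths, we make the $L^k(\Pi_k)$-norm of this error at most $2^{-k}$ for both increments. The series of errors converges in every $L^q$, $q<\infty$. Summing the functions $\chi\phi$ over all boxes and all $k$ gives \eqref{5.6}.

For even $k$ we impose one more condition. On each box of $\Lambda_k$ let $\zeta_k$ be the distance to the boundary of that box, and let $\zeta_k=0$ outside $\Lambda_k$. Let $\Lambda_k^-$ be the union of the lower halves of these boxes with respect to $x_2$. Then $\partial_2\zeta_k\ge0$ on $\Lambda_k^-$. We take the slabs so thin that $\partial_2\zeta_k=1$ on at least half of $\Lambda_k^-$. Thus
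\begin{equation}\label{5.7}
|\nabla\zeta_k|\le1,\qquad\int_{\Lambda_k^-}\partial_2\zeta_k\,dx\ge\frac14|\Lambda_k|.
\end{equation}

\smallskip
Step~3. We define the state and the adjoint state, using a symmetrization of the kind employed in \cite{FP}. By \eqref{5.5}, \eqref{5.6} and the inclusion $a\in\mathcal L$,
\[
\nabla U_1+aJ\nabla U_2\equiv-J\nabla P_2,\qquad\nabla U_2+aJ\nabla U_1\equiv J\nabla P_1.
\]
The fields $J\nabla P_l$ are divergence-free. Hence the divergences of both left sides belong to $W^{-1,q}(\Omega)$ for every $q<\infty$. Let $z\in H^1_0(\Omega)$ solve $-\Delta z=\dv(\nabla U_1+aJ\nabla U_2)$. Interior Calder\'on--Zygmund estimates give $\chi_\Pi\nabla z\equiv0$. With $z_1=U_1+z$ and $z_2=U_2$, we obtain
\begin{equation}\label{5.8}
\chi_\Pi\nabla z_l\equiv u_l\ee_l\quad(l=1,2),\qquad\dv(\nabla z_1+aJ\nabla z_2)=0.
\end{equation}
Since $a=0$ outside $\Pi$, the distribution $f=-\dv(\nabla z_2+aJ\nabla z_1)$ belongs to $W^{-1,q}(\Omega)$ for every $q<\infty$. Put
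\[
A_0=\Id+aJ,\qquad y_d=y_0=z_1+z_2,\qquad\psi_0=-2z_2.
\]
By \eqref{5.8}, $-\dv(A_0\nabla y_0)=f$ and $\dv(A_0^t\nabla\psi_0)=-2\Delta y_0$. Thus $y_0$ is the state for $A_0$, and $\psi_0$ solves \eqref{2.2} with $\lambda=1$. In other words, $\psi_0\in D(A_0)$ and
\begin{equation}\label{5.9}
(\psi_0,\varphi)-[\psi_0,\varphi]_{A_0}=-2(y_0,\varphi)\qquad\text{for all }\varphi\in H^1_0(\Omega).
\end{equation}

\smallskip
Step~4. We choose the direction of the perturbation. Let
\[
\mathcal G=\nabla\psi_0\cdot J\nabla y_0=-2\,\nabla z_2\cdot J\nabla z_1.
\]
On $\Lambda_k$ we have $u_1u_2=\eta_kk^2$ and $|u_l|\le k$. So \eqref{5.8} and \eqref{5.4} give
\[
\int_{\Lambda_k}|\mathcal G+2\eta_kk^2|\,dx\le Ck^{3/2}|\Lambda_k|.
\]
Since $c_k\eta_k\asymp1$, it follows from \eqref{5.3} that
\begin{equation}\label{5.10}
\sum_kc_k\int_{\Lambda_k}|\mathcal G|\,dx<\infty,
\end{equation}
and that $\int_{\Lambda_{k_1}}\mathcal G\,dx\ne0$ for some odd $k_1$. For a real parameter $\xi$, define
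\[
b=\xi\chi_{\Lambda_{k_1}}-\sum_{k\text{ even}}c_k\chi_{\Lambda_k^-},\qquad\ell=\int_\Omega b\,\mathcal G\,dx.
\]
By the choice of $\xi$ we can give $\ell$ any real value. For even $k$ we have $c_k|u_2|\le Ck$ on $\Lambda_k$. Together with $b\in\mathcal L$, this shows that
\begin{equation}\label{5.11}
b\nabla\psi_0\in L^2(\Omega;\R^N).
\end{equation}

For even $k$, the field $J\nabla y_0$ equals $k\ee_2-\eta_kk\ee_1$ on $\Lambda_k$, up to a fixed field with components in $\mathcal L$. By \eqref{5.4} and \eqref{5.7}, there is $k_2$, independent of $\xi$, such that
\begin{equation}\label{5.12}
-\int_\Omega b\,\nabla\zeta_k\cdot J\nabla y_0\,dx\ge c_k\Big(\frac k4-\eta_kk-Ck^{1/2}\Big)|\Lambda_k|\ge\frac18c_kk|\Lambda_k|
\end{equation}
for all even $k\ge k_2$.

\smallskip
Step~5. We bound the increment of the energy from below. Let $A_\theta=\Id+(a+\theta b)J$ for $0\le\theta\le1$. These matrices are exponentially integrable, so Propositions~\ref{Prop Su} and~\ref{Prop wp} apply to them. Put $y_\theta=y(A_\theta,f)$ and $h=y_\theta-y_0$.

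For small $\theta>0$, let $\mathcal K$ be the finite set of even $k$ with $1\le\theta c_k\le2$, and put
\[
\nu=\sum_{k\in\mathcal K}k\zeta_k,\qquad\Sigma_\theta=\sum_{k\in\mathcal K}k^2|\Lambda_k|.
\]
Then $\|\nu\|^2\le\Sigma_\theta$, and $\Sigma_\theta\asymp\theta^s$ by \eqref{5.3}. The function $\nu$ is Lipschitz with compact support, so it may be used to test both state equations. This gives
\[
\int_\Omega\nabla\nu\cdot A_\theta\nabla h\,dx=-\theta\int_\Omega b\,\nabla\nu\cdot J\nabla y_0\,dx.
\]
The right side is at least $\Sigma_\theta/8$ by \eqref{5.12}. On the left, $\int a\nabla\nu\cdot J\nabla h\,dx=0$, because $a$ is constant on each box of $\Lambda_k$ and $\nu$ vanishes on the boundary of that box. Also $|\theta b|\le2$ on $\Lambda_k$ for $k\in\mathcal K$. The left side is therefore at most $3\Sigma_\theta^{1/2}\|h\|$. We conclude that
\begin{equation}\label{5.13}
\|y_\theta-y_0\|^2\ge4c_\ast\theta^s\qquad\text{for all small }\theta>0,
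\end{equation}
with a constant $c_\ast>0$ that does not depend on $\xi$.

By \eqref{5.11}, $\psi_0\in D(A_\theta)$. Test the equation for $y_\theta$ with $\psi_0$, and use Proposition~\ref{Prop Su} and \eqref{5.9}:
\[
\langle f,\psi_0\rangle=(\psi_0,y_\theta)-[\psi_0,y_\theta]_{A_\theta}=-2(y_0,y_\theta)+\theta\int_\Omega b\,\nabla\psi_0\cdot J\nabla y_\theta\,dx.
\]
Subtracting the same identity for $\theta=0$, we get
\[
2(y_0,h)=\theta\ell+\theta\int_\Omega b\,\nabla\psi_0\cdot J\nabla h\,dx\ge\theta\ell-\frac12\|h\|^2-\frac{\theta^2}2\|b\nabla\psi_0\|_2^2.
\]
Together with \eqref{5.13}, this gives
\[
\|y_\theta\|^2-\|y_0\|^2=\|h\|^2+2(y_0,h)\ge2c_\ast\theta^s+\ell\theta-C(\xi)\,\theta^2.
\]
We now fix $\xi$ so that
\[
\ell=-c_\ast\quad\text{if }s\le1,\qquad\ell=1\quad\text{if }s>1.
\]
In both cases there is $\theta_1\in(0,1]$ such that
\begin{equation}\label{5.14}
\|y_\theta\|^2\ge\|y_0\|^2+\frac{c_\ast}2\,\theta^s\qquad\text{for }0\le\theta\le\theta_1.
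\end{equation}

\smallskip
Step~6. We define the control problem and find its solution. Let
\begin{gather*}
a^\ast=\max\{|a|,|a+\theta_1b|\},\qquad A^\ast=a^\ast J,\\
Q=\{\tau(a+\theta b)J:\ 0\le\tau\le1,\ 0\le\theta\le\theta_1\}.
\end{gather*}
For $k\ne k_1$ we have $c_k/2\le a^\ast\le c_k$ on $\Lambda_k$. Since $e^{\gamma c_k}=k^2$, condition \eqref{0.2} follows from \eqref{5.3}. The set $Q$ is the triangle with vertices $0$, $aJ$ and $(a+\theta_1b)J$, and $\Aad=\Id+Q$.

Let $\tilde y$ be the state for $\Id+\tau(a+\theta b)J$, where $0\le\tau<1$. Then $y_\theta-\tau\tilde y\in D(A_\theta)$, and the two state equations give
\begin{equation}\label{5.15}
(\tilde y-y_\theta,\varphi)=[y_\theta-\tau\tilde y,\varphi]_{A_\theta}\qquad\text{for all }\varphi\in H^1_0(\Omega).
\end{equation}
For $\varphi=y_\theta-\tau\tilde y$ the right side vanishes, and we obtain
\[
(1-\tau)\big(\|\tilde y\|^2-\|y_\theta\|^2\big)=(1+\tau)\|\tilde y-y_\theta\|^2.
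\]
Thus $\|\tilde y\|\ge\|y_\theta\|$, with equality only if $\tilde y=y_\theta$.

For $\theta=0$, equality would force $[y_0,\cdot\,]_{A_0}=0$ by \eqref{5.15}. This is impossible. Indeed, \eqref{5.8} says that $(z_1,\varphi)=-[z_2,\varphi]_{A_0}$. Taking $\varphi=z_2$ gives $(z_1,z_2)=0$, and then $\varphi=y_0$ gives $[y_0,z_2]_{A_0}=\|z_1\|^2$. The last number is positive because $u_1\notin\mathcal L$.

In view of \eqref{5.14}, $A_0$ is the only minimizer of the energy term over $\Aad$. The tracking term vanishes at $A_0$. Hence $(A_0,y_0)$ is the only optimal pair.

\smallskip
Step~7. We verify (i)--(iii). By \eqref{5.8}, \eqref{5.4} and Chebyshev's inequality, $|\nabla y_0|\ge k/2$ on at least half of $\Lambda_k$ when $k$ is large. By \eqref{5.3}, the integrals over $\Lambda_k$ of both functions in (i) are at least a positive multiple of $1/(k\log k)$. This proves (i).

Suppose that $y_0\in D(A_{\theta_1})$. As $y_0\in D(A_0)$, we then have $|\int b\nabla\nu\cdot J\nabla y_0\,dx|\le C\|\nu\|$ for $\nu\in C_0^\infty(\Omega)$ and, by mollification, for Lipschitz $\nu$ with compact support. Take $\nu=\sum c_kk\zeta_k$, the sum being over even $k\in[k_2,m]$, and let $m\to\infty$. By \eqref{5.12}, the series $\sum_{k\text{ even}}c_k^2k^2|\Lambda_k|$ converges. By \eqref{5.3}, this means that $s>2$. Thus (ii) holds.

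Let $s\le1$, and let $(\lambda,\psi)\neq0$ with $\lambda\ge0$ solve \eqref{2.2}. Uniqueness for the matrix $A_0^t$ gives $\psi=\lambda\psi_0$, so $\lambda>0$. The first integral in \eqref{2.3} vanishes for all $A\in\Aad$, and the second converges absolutely by \eqref{5.10}. For $A=A_{\theta_1}$ it equals
\[
\lambda\theta_1\int_\Omega b\,\mathcal G\,dx=-\lambda\theta_1c_\ast<0.
\]
This proves (iii).

For general $\alpha$, carry out the construction with $\alpha\gamma$ in place of $\gamma$, and then multiply $A^\ast$, $Q$, $f$ and all controls by $\alpha$. The states and $\psi_0$ do not change, and the energy term is multiplied by $\alpha$. All conclusions are preserved.
\end{proof}

Theorems~\ref{Th reg}, \ref{Th OS} and \ref{Th example} together give the announced thresholds.

\begin{corollary}\label{Cor main}
Let $\Omega\subset\R^2$ be a bounded $C^1$ domain, and fix $\alpha,\gamma,s>0$ and $2<q<\infty$. Let the remaining data of \eqref{0.1}, including $\beta\ge\alpha$, be arbitrary subject to \eqref{0.2} and $f\in W^{-1,q}(\Omega)$. Each property below holds for all optimal pairs $(A_0,y_0)$ of all these problems exactly under the stated condition:
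\begin{enumerate}
\item[(i)] the optimality system is satisfied, if and only if $\alpha\gamma>2$;
\item[(ii)] $y_0\in D(A)$ for every $A\in\Aad$, if and only if $\alpha\gamma>4$;
\item[(iii)] $(a^\ast)^s|\nabla y_0|^2\in L^1(\Omega)$, if and only if $\alpha\gamma>2s$.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem~\ref{Th example} does not contradict the conditional theorem of \cite[Section~4]{HK}: by (ii), Hypotheses (H1) and (H2) cannot both hold in the example when $\alpha\gamma\le4$. It shows that those hypotheses cannot be replaced by well-posedness of the state and adjoint equations. Observe also that, by \eqref{5.3} and \eqref{5.8}, $\nabla\psi_0$ belongs to no space $L^{2+\delta}$ with $\delta>0$, however large $\gamma$ is. So Theorem~\ref{Th OS} covers problems in which the adjoint state lacks the higher integrability required by (H4).
\end{remark}

\begin{remark}
For $N\ge3$ we have proved only that $2\le\kappa_N<\infty$, the lower bound being a consequence of Theorems~\ref{Th reg} and~\ref{Th example}. By \eqref{1.1}, the inequality $\|R\|_{L^p\to L^p}\le p-1$ for $p>2$ would give $\kappa_N=2$, and Corollary~\ref{Cor main} would then hold in $C^1$ domains of $\R^N$. In the plane this inequality is Iwaniec's conjecture, recently proved in \cite{Ag}, whose authors state that their method extends to higher dimensions. None of our results relies on \cite{Ag}.
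\end{remark}

\end{document}
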